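\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\an}[1]{\langle#1\rangle}
\newcommand{\trans}{^\top}
\DeclareMathOperator{\spn}{span}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corol}[theo]{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Brualdi-type conditions for scaling a nonnegative tensor\\
and the size of their weights in every format}
\author{Claude}
\date{Autonomous unpublished manuscript}
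\maketitle

\begin{abstract}
A nonnegative $m_1\times\dots\times m_d$ tensor without zero slices can be scaled to given
positive, compatible slice sums exactly when it passes a finite list of Brualdi-type tests.
We bound the integer weights of these tests by an explicit number $\Phi$ that depends only on
the format, and show that $\Phi$ is also a Lipschitz constant for the scaled tensor as a function
of its slice sums. In every format $m_1\ge\dots\ge m_d\ge2$, both bounds are optimal up to a factor
$2^{16q}$, where $q=\sum_{k\ge3}(m_k-1)$, and also up to a fixed power. For
$m\times\dots\times m$ tensors and $d\to\infty$ we find the optimal values up to a factor $e^{o(md)}$.
\end{abstract}

\section{Introduction}

Write $\an{m}=\{1,\dots,m\}$, and let $[P]$ be $1$ or $0$ according as the statement $P$ is true or
false. Fix $d\ge2$ and a format $m_1\ge\dots\ge m_d\ge2$. (Reordering the modes, or dropping modes
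of size one, does not change the problem below.) Put
\[
n_k=m_k-1,\qquad r=\sum_{k=1}^d n_k,\qquad q=\sum_{k=3}^d n_k .
\]
A tensor $\cA$ is a real function of the index
$\bi=(i_1,\dots,i_d)\in\an{m_1}\times\dots\times\an{m_d}$. We call $i_k$ the \emph{level} of
mode $k$. Fixing one level gives a \emph{slice}, and $\s_k(\cA)\in\R^{m_k}$ lists the sums of $\cA$
over the slices of mode $k$. The largest modulus of an entry is $\|\cA\|_\infty$.
A tensor $\cX$ is \emph{additive} if
\begin{equation}\label{add}
\cX(\bi)=x_{1,i_1}+\dots+x_{d,i_d}
\end{equation}
for some vectors $\x_k\in\R^{m_k}$. Tensors $\cA$ and $\cB$ are \emph{positive diagonally
equivalent} if $\cA(\bi)=\cB(\bi)e^{\cX(\bi)}$ for all $\bi$, with $\cX$ additive.

By \emph{admissible data} we mean a nonnegative tensor $\cB$ with no zero slice, together with
positive vectors $\s_k\in\R^{m_k}$, $k\in\an d$, that have the same coordinate sum. The support of
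$\cB$ is denoted by $S$. The data are \emph{scalable} if some $\cA$ that is positive diagonally
equivalent to $\cB$ has $\s_k(\cA)=\s_k$ for all $k$. For additive $\cX$, the number
$\s(\cX)=\sum_k\s_k\trans\x_k$ does not depend on the representation (\ref{add}).
We say that the data \emph{pass the test} $\cX$ if
\begin{equation}\label{test}
\cX\le0\text{ on }S\quad\Longrightarrow\quad
\s(\cX)\le0,\text{ with equality only if }\cX=0\text{ on }S .
\end{equation}

By Menon \cite{Men} and Brualdi \cite{Bru}, admissible matrix data are scalable exactly when they pass
the tests $\cX(i,j)=[i\in I]-[j\in J]$ for all sets $I$ of rows and $J$ of columns. These are
\emph{Brualdi's conditions}. Bapat--Raghavan \cite{BR} and Franklin--Lorenz \cite{FL} showed that
tensor data are scalable exactly when some nonnegative tensor with support $S$ has the prescribed
slice sums. Friedland \cite[Theorem 1.1]{Fri} proved the following dual criterion.
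\begin{itemize}
\item[(F)] Admissible data are scalable if and only if every tensor (\ref{add}) with $\cX\le0$ on
$S$ and $\s_k\trans\x_k=0$, $k\in\an d$, vanishes on $S$. The scaled tensor is unique.
\end{itemize}
He asked for an analog of Brualdi's conditions when $d\ge3$. Taranenko \cite{Tar} studies a related
question for uniform slice sums.

We replace the continuum of conditions in (F) by a finite list of integer tests, and uniqueness by a
stability estimate. Both are controlled by
\begin{equation}\label{Phi}
\Phi=\binom{n_2+q}{q}\prod_{k=3}^d\binom{q}{n_k}^{1/2}.
\end{equation}
This number equals $1$ for matrices, does not depend on $m_1$, and is polynomial in $m_2$.

\begin{theo}\label{main}
In every format $m_1\ge\dots\ge m_d\ge2$ the following hold.
\begin{enumerate}
\item Admissible data are scalable if and only if they pass the test $\cX$ for every additive
$\cX$ with integer entries and $\|\cX\|_\infty\le\Phi$.
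\item If nonnegative tensors $\cA,\cA'$ are positive diagonally equivalent, then
\begin{equation}\label{lip}
\|\cA-\cA'\|_\infty\le\Phi\,\max_{k}\|\s_k(\cA)-\s_k(\cA')\|_1 .
\end{equation}
\end{enumerate}
\end{theo}

Most of the paper is devoted to showing that $\Phi$ has the right size. Call a family of tests
\emph{sufficient} if all admissible data that pass them are scalable. A nonzero additive tensor is
\emph{elementary} if its support is inclusion-minimal among such tensors. It then has a positive
multiple with coprime integer entries. Let $\bar\kappa$ be the largest modulus of an entry of such a
multiple, and let $\kappa\le\bar\kappa$ be the largest ratio of the moduli of two nonzero entries
of an elementary tensor. In the terminology of \cite{ENV} these are circuit imbalances of the
space of additive tensors.

\begin{theo}\label{sharp}
In every format $m_1\ge\dots\ge m_d\ge2$ the following hold.
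\begin{enumerate}
\item A family of tests is sufficient if and only if it contains a positive multiple of every
elementary tensor that is not a multiple of the indicator of a slice.
\item The least constant that can replace $\Phi$ in (\ref{lip}) is $\kappa$.
\item With an absolute constant $c>0$,
\[
\max\bigl(2^{-16q}\,\Phi,\ \Phi^{c}\bigr)\le\kappa\le\bar\kappa\le\Phi .
\]
For the formats $m_1\times m_2$ and $m_1\times m_2\times2$ one has $\kappa=\Phi$.
\end{enumerate}
\end{theo}

Thus the weights that are needed grow like $m_2^{\,q}$ when $m_3,\dots,m_d$ are fixed. For many
modes of equal size we can also determine the exponential factor.

\begin{theo}\label{cube}
Let $m_1=\dots=m_d=m$, so that $r=d(m-1)$. As $d\to\infty$, uniformly in $m\ge2$, both $\kappa$ and
$\bar\kappa$ equal $r^{r/2}\,m^{-md/2}\,e^{o(r)}$.
\end{theo}

For tensors with two layers the tests can be listed. Block triangular forms take the place of
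Brualdi's zero blocks.

\begin{corol}\label{two}
Consider admissible data of format $m_1\times m_2\times2$, and let $B_l=\cB(\cdot,\cdot,l)$.
They are scalable if and only if $B_1+B_2,\s_1,\s_2$ satisfy Brualdi's conditions and the
following holds for $(l,l')=(1,2),(2,1)$. If $u_i,v_j\in\{0,\dots,m_2\}$ satisfy $v_j-u_i\ge1$ on
the support of $B_l$ and $v_j-u_i\ge0$ on the support of $B_{l'}$, then
\[
s_{3,l}\le\sum_jv_js_{2,j}-\sum_iu_is_{1,i},
\]
with equality only if all these inequalities for $v_j-u_i$ are equalities.
\end{corol}

The passage from (F) to elementary tensors is an application of the classical conformal
decomposition \cite{Roc}, and the proof of (\ref{lip}) is a proximity argument of the kind surveyed in
\cite{ENV}. For general maximum entropy distributions, Straszak and Vishnoi \cite{SV} have a
stability bound of square root type. The main new content here is the size of $\kappa$ and
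$\bar\kappa$. The closest earlier results that we know concern two special families of formats.
For $2\times\dots\times2$, the work of H{\aa}stad \cite{Has} and Alon--V\~u \cite{AV} gives
$\kappa=d^{d/2}2^{O(d)}$, with the precise exponential factor when $d$ is a power of two.
For $m\times\dots\times m$ and $d\ge3$, Franks and Reichenbach \cite{FR} proved a lower bound
$2^{\Omega(md)}$ for a closely related quantity, the inverse margin, and quote the upper bound
$(m\sqrt d)^{md+1}$ for it.

\section{Proof of the main theorem}

Split the coordinates of $\R^r$ into $d$ blocks. The block of mode $k$ has unit vectors $e_{k,a}$,
$a\in\an{n_k}$, and we put $e_{k,m_k}=0$. The vectors $v(\bi)=\sum_ke_{k,i_k}$ are called
\emph{cells}. So the cells are the $0/1$ vectors with at most one $1$ in each block, and a sum of
cells supported on disjoint sets of modes is a cell. The additive tensors are the affine functions
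of $v(\bi)$. A set of indices is \emph{independent}, or a \emph{basis}, if its cells are
affinely independent, or an affine basis of $\R^r$. For any tensor $\cZ$ and additive $\cX$,
\begin{equation}\label{pair}
\an{\cX,\cZ}:=\sum_{\bi}\cX(\bi)\cZ(\bi)=\sum_k\s_k(\cZ)\trans\x_k .
\end{equation}

If $\cX\ne0$ and $\cY$ vanishes at the zeros of $\cX$, then some $\cY-t\cX$ has smaller support
than $\cX$. Hence a nonzero additive $\cX$ is elementary if and only if all additive tensors
vanishing at its zeros are multiples of it. Equivalently, $\cX$ has $r$ independent zeros.

Let $\Delta$ be the largest modulus of a determinant with $r+1$ rows of the form $(1,v(\bi))$.

\begin{lemma}\label{upper}
Every elementary tensor has a positive multiple with coprime integer entries, and
$\bar\kappa\le\Delta\le\Phi$.
\end{lemma}
\begin{proof}
Form a determinant from $r$ independent zeros of an elementary $\cX$ and a variable index $\bi$.
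As a function of $\bi$ it is a nonzero multiple of $\cX$, with integer entries bounded by $\Delta$.
Dividing by their greatest common divisor gives the first claim and $\bar\kappa\le\Delta$.

Now take a nonsingular matrix as in the definition of $\Delta$. Subtract the columns of mode $1$ from
the first column. The first $m_1$ columns now indicate the slices of mode $1$, so each of these
slices contains one of the chosen indices. In each slice select one, and subtract its row from the
other rows of that slice. Expansion along the first $m_1$ columns leaves a square matrix
$[U_2,\dots,U_d]$ of order $n_2+q$, where $U_k$ has $n_k$ columns. Each row of $U_k$ has at most one
$1$, at most one $-1$, and zeros elsewhere. So $U_k$ is totally unimodular.

The Laplace expansion along $U_2$ has $\binom{n_2+q}{q}$ terms. Each is at most
$|\det[V_3,\dots,V_d]|$ in modulus, where $V_k$ consists of $q$ rows of $U_k$. By Fischer's
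inequality and the Cauchy--Binet formula,
\[
\det[V_3,\dots,V_d]^2\le\prod_{k\ge3}\det V_k\trans V_k\le\prod_{k\ge3}\binom q{n_k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{tests}
Scalable data pass every test, and part 1 of Theorem \ref{sharp} holds.
\end{lemma}
\begin{proof}
If $\cA$ is the scaled tensor, then $\s(\cX)=\an{\cX,\cA}$, which gives (\ref{test}).

All admissible data pass the multiples of slice indicators. Suppose that the data pass all other
elementary tests too, and let $\cX\neq0$ be as in (F). By conformal decomposition (\cite{Roc},
\cite[Lemma 2.1]{ENV}), $\cX$ is a sum of elementary tensors $\cX_l$ whose nonzero entries have the signs
of the corresponding entries of $\cX$. Thus $\cX_l\le0$ on $S$, and so $\s(\cX_l)\le0$. These
numbers add up to $\s(\cX)=0$. Hence they all vanish, every $\cX_l$ vanishes on $S$, and (F) gives
scalability.

Conversely, let $\cX$ be elementary and not a multiple of a slice indicator. By minimality its support
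contains no slice, so its zero set $Z$ meets every slice. A nonnegative additive tensor has a
representation (\ref{add}) with all $\x_k\ge0$, and its support is then a union of slices.
Therefore $\cX$ has a negative entry. Let $\cB$ be the indicator of $\{\cX\le0\}$, and let the $\s_k$ be
the slice sums of the indicator of $Z$. These data are admissible. If an additive $\cY$ is
nonpositive on $S$, then $\s(\cY)=\sum_{\bi\in Z}\cY(\bi)\le0$. Equality holds exactly when
$\cY=t\cX$ with $t\ge0$. So the tests that fail are precisely the positive multiples of $\cX$, and a
sufficient family must contain one.
\end{proof}

\begin{lemma}\label{stab}
Part 2 of Theorem \ref{sharp} holds.
\end{lemma}
\begin{proof}
Write $\cA'(\bi)=\cA(\bi)e^{\cY(\bi)}$ with $\cY$ additive, and put $\cZ=\cA'-\cA$. Let $P$ be the
polyhedron of tensors $\cZ'$ that have the slice sums of $\cZ$, and whose nonzero entries have the
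signs of the corresponding entries of $\cZ$. On the support of $\cZ$, the tensor $\cY$ is nonzero and has
the sign of $\cZ$. So by (\ref{pair}) the sum $\sum_\bi|\cY(\bi)||\cZ'(\bi)|=\an{\cY,\cZ'}$ is constant on
$P$. Hence $P$ is bounded, and $\cZ$ is a convex combination of its vertices.

A vertex $\cZ'$ has independent support. Extend the support to a basis. For $\bj$ in the support, let $\cX$ be
the additive tensor that equals $1$ at $\bj$ and $0$ on the rest of the basis. It is elementary, so
$\|\cX\|_\infty\le\kappa$. Choose the representation with $\max\x_k=-\min\x_k$ for $k\ge2$. Then
$\sum_k\|\x_k\|_\infty=\|\cX\|_\infty$, and (\ref{pair}) gives
\[
|\cZ'(\bj)|=|\an{\cX,\cZ'}|\le\kappa\max_k\|\s_k(\cZ)\|_1 .
\]
This proves (\ref{lip}) with the constant $\kappa$.

For the converse take an elementary $\cX$ with $\cX(\bi)=1$ and $|\cX(\bj)|=\kappa$. Let $S$ be a
basis made of $\bi$ and $r$ zeros of $\cX$. Express $v(\bj)$ as an affine combination of the cells of
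$S$. The coefficients form a tensor $\cZ$, supported in $S$, with the slice sums of the indicator of
$\bj$. Thus $\|\s_k(\cZ)\|_1=1$ and $\cZ(\bi)=\an{\cX,\cZ}=\cX(\bj)$. Let $\cA$ be a large multiple
of the indicator of $S$, and let $\cA'=\cA+\cZ$. These tensors are positive diagonally equivalent,
because additive tensors take arbitrary values on a basis. They satisfy $\|\cA-\cA'\|_\infty\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part 1 follows from Lemmas \ref{upper} and \ref{tests}. Part 2 follows from Lemmas \ref{upper} and
\ref{stab}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{two}]
The listed conditions are tests, so by Lemma \ref{tests} it is enough to find every elementary $\cX$
among them. Up to a positive factor, $\cX(i,j,t)=u_i-v_j+\epsilon[t=l]$ with $\epsilon\in\{0,1\}$.

If $\epsilon=0$, choose $\gamma$ strictly between two unequal numbers $u_{i_0},v_{j_0}$. The tensor
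$[u_i>\gamma]-[v_j>\gamma]$ vanishes at the zeros of $\cX$ and has the sign of $\cX$ at $(i_0,j_0)$. So it is a
positive multiple of $\cX$, and it is one of Brualdi's conditions.

If $\epsilon=1$, the tensor $\lfloor u_i\rfloor-\lfloor v_j\rfloor+[t=l]$ vanishes at the zeros of $\cX$.
Comparing the two layers shows that it equals $\cX$. So we may take $u_i,v_j\in\Z$ with $\min v_j=1$.
Suppose the $v_j$ omit an integer $\gamma$ between their extreme values. Then $[u_i\ge\gamma]-[v_j>\gamma]$
is nonzero, vanishes at the zeros of $\cX$, and does not depend on $t$, which is impossible. Hence
$v_j\in\an{m_2}$. Every slice of mode $1$ contains a zero of $\cX$, so $0\le u_i\le m_2$.
\end{proof}

\section{Proof of the lower bounds}

We use the following observation repeatedly. Let $f\neq0$ be a linear form on a subspace
$F\subset\R^r$, and suppose that $\ker f$ is spanned by cells. Extend $f$ by the value $0$ on unit vectors
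that span a complement of $F$. The kernel is still spanned by cells, and $0$ is a cell, so
$\bi\mapsto f(v(\bi))$ is elementary. Therefore
\begin{equation}\label{ratio}
\kappa\ge|f(h)|\qquad\text{if $g,h\in F$ are cells and }f(g)=1 .
\end{equation}

The next lemma turns a determinant in triangular form into a ratio of entries. It abstracts the
recursion used by H{\aa}stad \cite{Has} and Alon--V\~u \cite{AV}.

\begin{lemma}\label{chain}
Let $F_0\subset\R^r$ be spanned by cells, let $g_1,\dots,g_N$ be linearly independent modulo $F_0$, and
put $F_j=F_0+\spn(g_1,\dots,g_j)$. Let $t_j>0$ and $h_j^\pm\in\pm t_jg_j+F_{j-1}$. Suppose that each of the
vectors $g_1$, $h_N^\pm$ and $g_{j+1}+h_j^\pm$, $j<N$, is congruent to a cell modulo $F_0$. Then
$\kappa\ge t_1\cdots t_N$.
\end{lemma}
\begin{proof}
We define $f$ on $F_1,F_2,\dots$ in turn and write $D_j=|f(h_j^+-h_j^-)|$. Start with $f|F_0=0$ and
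$f(g_1)=1$, so that $D_1=2t_1$. Once $f$ is known on $F_j$, we have
$f(h_{j+1}^+-h_{j+1}^-)=2t_{j+1}f(g_{j+1})+\gamma$ with $\gamma$ already fixed. The two choices
$f(g_{j+1})=-f(h_j^\pm)$ give values that differ by $2t_{j+1}D_j$. Take one for which
$D_{j+1}\ge t_{j+1}D_j$.

The kernel of $f$ in $F_N$ is spanned by $F_0$ and the $N-1$ chosen vectors $g_{j+1}+h_j^\pm$, hence by
cells. One of $|f(h_N^\pm)|$ is at least $D_N/2\ge t_1\cdots t_N$. Apply (\ref{ratio}).
\end{proof}

For a nonempty set $K$ of modes, let $\R^K\subset\R^r$ be the sum of their blocks, and put
\[
\mu(K)=\max_{k\in K}n_k,\qquad \sigma(K)=\sum_{k\in K}n_k-\mu(K).
\]
A \emph{ladder} on $K$ has three parts: a \emph{bottom} $F_0\subset\R^K$ of dimension $\mu(K)$ that is spanned
by cells, \emph{steps} $g_1,\dots,g_{\sigma(K)}$ that form a basis of $\R^K$ modulo $F_0$, and
integer \emph{exponents} $a_j\ge0$. With $F_j$ as above, we require that
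\begin{equation}\label{ladder}
\text{both cosets }\pm2^bg_j+F_{j-1}\text{ contain a cell, for }b=0,\dots,a_j .
\end{equation}
The case $b=0$ allows us to take the $g_j$ to be cells whenever we wish. The \emph{height} of the
ladder is $\sum_ja_j$. A single mode carries a ladder with no steps, and the next proof produces
ladders on all $K$ by induction. Let $\lambda(K)$ be the largest height. It is finite because there are
finitely many cells.

\begin{lemma}\label{merge}
If $K$ and $K'$ are disjoint, then
\[
\lambda(K\cup K')\ge\lambda(K)+\lambda(K')+\min(\sigma(K),\sigma(K')).
\]
\end{lemma}
\begin{proof}
Take ladders on $K$ and $K'$, the second marked by primes, and assume $\mu=\mu(K)\ge\mu'=\mu(K')$.
Let $p_1,\dots,p_\mu$ and $p'_1,\dots,p'_{\mu'}$ be bases of $F_0$ and $F_0'$ consisting of cells. The new
bottom is spanned by the cells $p_j+p_j'$, $j\le\mu'$, and $p_j$, $j>\mu'$. The first steps are
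$p_1',\dots,p'_{\mu'}$, with exponent $0$. They satisfy (\ref{ladder}) because $-p_j'\equiv p_j$, and they
lead to $F_0\oplus F_0'$.

For $j\le\min(\sigma(K),\sigma(K'))$ we pass from $F_{j-1}\oplus F'_{j-1}$ to $F_j\oplus F'_j$ in two
steps. Omit the subscript $j$, and assume $a\le a'$, as the other case is symmetric. The first step is
$u=g+2^{a'-a}g'$, with exponent $a$. For $b\le a$, the vector $\pm2^bu$ is congruent to the sum of a cell in
$\R^K$ and a cell in $\R^{K'}$, which is a cell. The second step is $g'$, with exponent $a'+1$. Only
$b=a'+1$ needs checking, and
\[
\pm2^{a'+1}g'=\pm(2^{a'}g'-2^ag)\pm2^au
\]
is congruent to such a sum modulo $F_{j-1}\oplus F'_{j-1}\oplus\R u$. So each pair of steps gains $1$ in
height. Finally append the unused steps of the longer ladder with their exponents.
\end{proof}

\begin{lemma}\label{entropy}
If $Q=\sum_{k\in K}n_k$, then $\lambda(K)\ge\frac12\sum_{k\in K}n_k\log_2(Q/n_k)-6Q$.
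\end{lemma}
\begin{proof}
Renumber the modes of $K$ from $1$, with block sizes $\nu_1\ge\nu_2\ge\cdots$. After adding empty blocks,
which changes nothing, $K$ is a union of classes $K_j=\{2^j,\dots,2^{j+1}-1\}$, $j=0,1,\dots$. Put
\[
Q_j=\sum_{k\in K_j}\nu_k,\qquad \rho_j=\nu_{2^j},\qquad \sigma_j=\sigma(K_j)=Q_j-\rho_j .
\]
Monotonicity of the $\nu_k$ gives $\rho_j\le2^{-j}Q$ and $\sum_j2^j\rho_j\le2Q$.

We first merge within $K_j$. In round $t=0,\dots,j-1$ the class is divided into intervals of $2^t$
modes, and we merge consecutive pairs of intervals. The values of $\sigma$ on these intervals are
nonincreasing. The first is at most $2^t\rho_j$, and their sum is at least $Q_j-2^{j-t}\rho_j$. By Lemma
\ref{merge} the round gains at least $\frac12(Q_j-2^{j-t}\rho_j-2^t\rho_j)$. Summing over $t$ and $j$,
\begin{equation}\label{ph1}
\sum_j\lambda(K_j)\ge\tfrac12\sum_jjQ_j-\tfrac32\sum_j2^j\rho_j\ge\tfrac12\sum_jjQ_j-3Q .
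\end{equation}

Next we merge the classes by Huffman's rule. Give $K_j$ the weight $\sigma_j$, always merge two sets
of least weight, and add their weights. Since $\sigma$ is superadditive, it is at least the weight on
every set that occurs. If the $i$th merger has weights $\alpha_i\le\beta_i$, then
$\alpha_1\le\beta_1\le\alpha_2\le\beta_2\le\cdots$, so $\sum_i(\beta_i-\alpha_i)\le Q$. Also
$\sum_i(\alpha_i+\beta_i)=\sum_j\sigma_j\ell_j$, where $\ell_j$ is the depth of $K_j$ in the tree of
mergers.

Let $\phi(t)=t\log_2(Q/t)$ on $[0,Q]$, with $\phi(0)=0$. This function is concave, hence subadditive, and
$\phi(t)\le\min(Q,1.1\sqrt{Qt})$. Since $\sum_j2^{-\ell_j}=1$, Gibbs' inequality gives
$\sum_j\sigma_j\ell_j\ge\sum_j\phi(\sigma_j)-\phi(\sum_j\sigma_j)$. Therefore
\begin{equation}\label{ph2}
\lambda(K)-\sum_j\lambda(K_j)\ge\sum_i\alpha_i\ge\tfrac12\sum_j\phi(\sigma_j)-Q .
\end{equation}
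Finally,
\[
\sum_{k\in K_j}\phi(\nu_k)\le2^j\phi(2^{-j}Q_j)=jQ_j+\phi(Q_j)\le jQ_j+\phi(\sigma_j)+\phi(\rho_j),
\]
and $\sum_j\phi(\rho_j)\le1.1\,Q\sum_j2^{-j/2}\le4Q$. Add (\ref{ph1}) and (\ref{ph2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By \S2, only the lower bounds in part 3 remain. For $d=2$ we have $\Phi=1$. For the format
$m_1\times m_2\times2$ we have $\Phi=m_2$, and we take $\cX(i,j,t)=\min(i,m_2)-j+[t=1]$. Its zeros
$(i,\min(i,m_2),2)$, $i\le m_1$, and $(i,i+1,1)$, $i<m_2$, determine it up to a factor. So it is elementary,
and it has entries $1$ and $m_2$.

Now let $d\ge3$ be arbitrary. The function $\eta(t)=t\log_2(eq/t)$ increases on $[0,q]$. Put
$H=\sum_{k\ge3}\eta(n_k)$. Then
\begin{equation}\label{logPhi}
\log_2\Phi\le\log_2\binom{n_2+q}q+\frac H2 .
\end{equation}

\emph{Case 1: $n_2<q$.} Let $K$ be the set of odd modes $k\ge3$, and let $Q=\sum_{k\in K}n_k\le q$. As
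$n_{k-1}\ge n_k$, a ladder on $K$ can be copied into the modes $k-1$, $k\in K$. Take a ladder of height
$\lambda(K)$ whose steps are cells, together with its copy. Apply Lemma \ref{chain} to the bottom $F_0\oplus F_0'$ and the
interleaved sequence $g_1,g_1',g_2,g_2',\dots$, using the cells given by (\ref{ladder}) with $b=a_j$.
Consecutive terms lie in disjoint sets of modes, so the required sums are cells. We get
$\log_2\kappa\ge2\lambda(K)$, which is trivial if there are no steps.
Monotonicity gives $\sum_{k\in K}\eta(n_k)\ge H/2$. So by Lemma \ref{entropy},
\[
\log_2\kappa\ge\sum_{k\in K}\eta(n_k)-\eta(Q)-12Q\ge H/2-14q .
\]
As $\binom{n_2+q}q\le2^{2q}$, (\ref{logPhi}) yields $\kappa\ge2^{-16q}\Phi$.

\emph{Case 2: $n_2\ge q$.} Let $L=\lfloor n_2/q\rfloor$ and $K=\{3,\dots,d\}$. Take a highest ladder on
$K$, and put a basis of cells of its bottom in front of its steps, with exponents $0$. This gives a
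basis of cells $g_1,\dots,g_q$ of $\R^K$, and cells
\[
h_j\in2^{a_j}g_j+\spn(g_1,\dots,g_{j-1}),\qquad \sum_ja_j=\lambda(K)\ge H/2-7q .
\]
For $j\in\an q$ and $l\in\an L$ choose distinct unit vectors $u_{j,l}$ in mode $1$ and $w_{j,l}$ in mode $2$,
and put $w_{j,0}=0$. Now let $F_0$ be spanned by the $2qL$ cells
\[
u_{j,l}+w_{j,l-1}+h_j,\qquad u_{j,l}+w_{j,l}.
\]
The space $F_0+\R^K$ contains all $2qL$ chosen unit vectors, so $F_0\cap\R^K=0$. Modulo $F_0$ we have
$w_{j,L}\equiv Lh_j$ and $u_{j,L}\equiv-Lh_j$. Lemma \ref{chain}, with $h_j^+=w_{j,L}$ and
$h_j^-=u_{j,L}$, gives $\kappa\ge L^q2^{\lambda(K)}$. As $\binom{n_2+q}q\le(3eL)^q\le(16L)^q$, we obtain
$\kappa\ge2^{-11q}\Phi$.

For the bound $\Phi^c$ we use a doubling system like the one in \cite{FR}, which goes back to Kravtsov.
Take unit vectors $u_l,w_l,z_l$, $l\in\an{n_3}$, in modes $1,2,3$. On their span define
$f(u_l)=2^{l-1}$ and $f(w_l)=f(z_l)=-2^{l-1}$. The kernel is spanned by the cells $u_l+w_l$, $u_l+z_l$ and
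$u_{l+1}+w_l+z_l$. Applying (\ref{ratio}) to $u_1$ and $w_{n_3}+z_{n_3}$ gives
\begin{equation}\label{double}
\kappa\ge2^{n_3}.
\end{equation}
If $\log_2\Phi\ge32q$, the two cases above give $\kappa\ge\Phi^{1/2}$. Otherwise the inequality
$\Phi\ge(q/n_3)^{q/2}$ gives $n_3>2^{-64}q>2^{-69}\log_2\Phi$, and (\ref{double}) completes the proof.
\end{proof}

\section{Proof of the asymptotic formula}

In this section all modes have size $m=n+1$. We write $\kappa_{n,d}$ for $\kappa$ and put
$\Psi_{n,d}=r^{r/2}m^{-md/2}$, where $r=nd$. Levels are read modulo $m$, so that level $0$ corresponds to the
zero block. In the three lemmas $m$ is fixed, $d$ is large, and implied constants may depend on $m$.

A system of integer vectors is \emph{primitive} if it is part of a basis of $\Z^r$, or equivalently
if it is linearly independent modulo every prime. We construct a primitive system of almost $r$
cells with an almost maximal minor, and then apply Lemma \ref{chain} to the few remaining dimensions.
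The first lemma combines Odlyzko's subspace estimate \cite{Odl} with a union bound over the prime
divisors of a minor, a device known from work on random integer matrices such as \cite{NP}.

\begin{lemma}\label{near}
Let $h_1,\dots,h_j$ be a primitive system of cells, where $0\le j\le r-r^{3/4}$. Any cell $h$ can be changed
in at most $\sqrt r$ modes to a cell $h'$ for which $h_1,\dots,h_j,h'$ is primitive.
\end{lemma}
\begin{proof}
To \emph{resample} a mode is to give it a uniformly random level. Let $V$ be a subspace of $\F^r$, for a
field $\F$, and let $\gamma$ unit vectors $e_{k,a_k}$ from distinct modes be independent modulo $V$.
Resample the modes of a given cell independently, each of these $\gamma$ modes with probability
$\varepsilon$. Then
\begin{equation}\label{odl}
\Pr(\text{the new cell lies in }V)\le(1-\varepsilon/m)^\gamma .
\end{equation}
Indeed, call one of the $\gamma$ modes active if it is resampled and gets the level $0$ or $a_k$. This has
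probability $2\varepsilon/m$. Given the set $A$ of active modes and all other levels, the $2^{|A|}$ outcomes are
equally likely and distinct modulo $V$. The mean of $2^{-|A|}$ is the right side of (\ref{odl}).
Such unit vectors always exist with $\gamma\ge(\operatorname{codim}V)/n$. We also note that a nonzero $0/1$
determinant of order at most $r$ has at most $\log_2r!\le r^2$ prime divisors.

For $\F=\Q$ or $\F_p$, let $V_\F$ be the span of $h_1,\dots,h_j$. Choose $\rho=\lceil r^{1/4}\rceil$ unit
vectors from distinct modes that are independent modulo $V_\Q$, and let $J$ be the set of these modes.
The vectors remain independent modulo $V_{\F_p}$ for all primes $p$ outside a set $P$ with $|P|\le r^2$. Let
$U_\F$ be the sum of $V_\F$ and the blocks of the modes in $J$. Its codimension is at least $r^{3/4}/2$.

Resample every mode of $h$ with probability $r^{-2/3}$. For each $\F$, the result lies in $U_\F$ with
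probability $\exp(-\Omega(r^{1/12}))$, by (\ref{odl}). The expected number of changed modes is at most $r^{1/3}$.
By a union bound and Markov's inequality, some outcome $h''$ differs from $h$ in at most $\sqrt r/2$ modes, lies outside $U_\Q$, and lies outside
$U_{\F_p}$ for all $p\in P$. Let $P'$ be the set of primes with $h''\in U_{\F_p}$. It is disjoint from
$P$. Its elements divide a fixed nonzero minor of order $\dim U_\Q+1$, formed from $h''$ and the generators of
$U_\Q$. Hence $|P'|\le r^2$.

Now resample all modes of $J$ in $h''$, and call the result $h'$. For $p\notin P'$ we have
$h'\notin U_{\F_p}\supset V_{\F_p}$. By (\ref{odl}), the probability that $h'\in V_{\F_p}$ for some $p\in P'$ is at
most $r^2(1-1/m)^\rho<1$.
\end{proof}

\begin{lemma}\label{design}
There is a primitive system of $\ell$ cells, with $0<r-\ell=O(r/\log^3r)$, whose matrix has a minor of
order $\ell$ and modulus at least $\Psi_{n,d}\,e^{-o(r)}$.
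\end{lemma}
\begin{proof}
We start with a nested version of Paley's character construction. Put $\delta=\log^{-3}r$, choose $t$
with $m^t\le\sqrt r<m^{t+1}$, and let
\[
N_0=\lfloor(1-\delta)r/m^t\rfloor,\qquad N_j=m^jN_0,\qquad N=N_t .
\]
Then $N_0=\Theta(\sqrt r)$ and $(1-\delta)r-\sqrt r\le N\le(1-\delta)r$. The number of primes $p\le x$ with
$p\equiv1\pmod m$ is $\operatorname{li}(x)/\varphi(m)+O(xe^{-c'\sqrt{\log x}})$, with $c'>0$ \cite[Ch.~20]{Dav}. So for
$0\le j<t$ there is such a prime $p_j$ in $[N_j,(1+\delta)N_j]$. We have
$\sum_jp_j\le(1+\delta)N/n\le d$, so we can label distinct modes by the pairs $(j,y)$ with $y\in\F_{p_j}$.
Fix a surjective homomorphism $\chi_j:\F_{p_j}^*\to\Z/m$, and put $\chi_j(0)=0$.

Consider the $N$ words $u=(u_0,c_0,\dots,c_{t-1})\in\an{N_0}\times(\Z/m)^t$. Encode the prefix
$(u_0,c_0,\dots,c_{j-1})$ injectively by an element $\xi_j(u)\in\F_{p_j}$. Assign to $u$ the index whose level in
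mode $(j,y)$ is $c_j+\chi_j(\xi_j(u)-y)$, and whose level in each unlabelled mode is $0$.

For an index $\bi$, let its \emph{centered vector} in $\R^{md}$ have the entries $[i_k=a]-1/m$. In the inner
product of the centered vectors of $\bi$ and $\bi'$, mode $k$ contributes $[i_k=i'_k]-1/m$. Let $Y$ be the $N\times md$
matrix whose rows are the centered vectors of our indices.

If $\xi\ne\xi'$, the quotient $(\xi-y)/(\xi'-y)$ runs once through $\F_{p_j}\setminus\{0,1\}$ as $y$ runs through
$\F_{p_j}\setminus\{\xi,\xi'\}$. So if $\xi_j(u)\ne\xi_j(u')$, the modes $(j,y)$ together contribute at most $2$ in
modulus to the $(u,u')$ entry of $YY\trans$. If $\xi_j(u)=\xi_j(u')$, they contribute $p_j([c_j=c'_j]-1/m)$.
Let $\Pi_j$ be the orthogonal projection of $\R^N$ onto the functions of $(u_0,c_0,\dots,c_{j-1})$, so that $\Pi_t=I$. The
contributions of the second kind form the matrix $p_jm^{t-j-1}(\Pi_{j+1}-\Pi_j)$, and $p_jm^{t-j-1}\ge N/m$. The
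unlabelled modes contribute a positive semidefinite matrix. Thus, with $\|\cdot\|_F$ the Frobenius norm,
\[
YY\trans\succeq\frac Nm(I-\Pi_0)+E,\qquad \|E\|_F\le2tN=O(r\log r).
\]
The rank of $\Pi_0$ is $N_0$, and only $O(\sqrt r\log^2r)$ eigenvalues of $E$ exceed $r^{3/4}$ in modulus. By Weyl's
inequalities, all but $O(\sqrt r\log^2r)$ of the $N$ singular values of $Y$ are at least $(1-o(1))\sqrt{r/m}$.

Apply Lemma \ref{near} to our $N$ cells one after another. We obtain a primitive system. Let $X$ be its
$N\times r$ matrix, and let $Y'$ be its matrix of centered vectors. Since $\|Y-Y'\|_F^2\le2r^{3/2}$, at most $2r^{3/4}$
singular values of $Y-Y'$ exceed $r^{3/8}$. Moreover $Y'-XT$ has rank one, where the $(k,a)$ row of the
$r\times md$ matrix $T$ has $1$ in position $(k,a)$, $-1$ in position $(k,0)$, and zeros elsewhere. By Weyl's inequalities again, $XT$ has
$\ell=N-O(r^{3/4})$ singular values that are at least $(1-o(1))\sqrt{r/m}$.

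The matrix $TT\trans$ is block diagonal, with $d$ blocks $I_n+\1\1\trans$. So the singular values of $T$ are at
least $1$, and their product is $m^{d/2}$. For the operator norms of the $\ell$th compound matrices we get
\[
\|\wedge^\ell X\|\ge m^{-d/2}\|\wedge^\ell(XT)\|\ge m^{-d/2}(r/m)^{r/2}e^{-o(r)}=\Psi_{n,d}\,e^{-o(r)} .
\]
The matrix $\wedge^\ell X$ has at most $\binom r\ell=e^{o(r)}$ rows and columns, so one of its entries has the required size.
Keep the $\ell$ cells that occur in this minor.
\end{proof}

\begin{lemma}\label{fixed}
For fixed $n$ and $d\to\infty$ we have $\kappa_{n,d}\ge\Psi_{n,d}\,e^{-o(d)}$.
\end{lemma}
\begin{proof}
Let $h_1,\dots,h_\ell$ be the cells of Lemma \ref{design}, and let $D$ be the modulus of the minor. Let
$h_{\ell+1},\dots,h_r$ be the unit vectors of the columns outside the minor, so that
$|\det(h_1,\dots,h_r)|=D$. By the Hermite normal form, $\Z^r$ has a basis
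\[
g_j=h_j/t_j+\sum_{i<j}\theta_{ji}h_i,\qquad 0\le\theta_{ji}<1,
\]
with positive integers $t_j$ whose product is $D$. Primitivity gives $g_j=h_j$ and $t_j=1$ for $j\le\ell$. The
entries of every $g_j$ lie in $[0,r]$.

We now adjoin new modes, one at a time. With each we take one of its unit vectors $u$ and a cell $p$ in the earlier modes, and
impose the relation $u+p\equiv0$. The span $G$ of these cells $u+p$ meets the original $\R^r$ only in $0$. Call a vector
\emph{available} if it is congruent to a cell modulo $G$. One new mode makes the negative of an available vector
available. Three new modes do the same for the sum of two available vectors $p,p'$, possibly equal: take $u\equiv-p$,
$u'\equiv-p'$ and $u''\equiv-(u+u')$.

Every $0/1$ vector is a sum of $n$ cells. So binary expansion and Horner's rule make $g_j$ available with
$O(\log r)$ new modes. With $O((r-\ell)\log r)=O(d/\log^2d)$ new modes in all, the vectors $g_{\ell+1}$, $\pm h_r$ and
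$g_{j+1}\pm h_j$, $\ell<j<r$, are available. Apply Lemma \ref{chain} to $F_0=G+\spn(h_1,\dots,h_\ell)$, the
vectors $g_{\ell+1},\dots,g_r$, and $h_j^\pm=\pm h_j$. It gives $\kappa_{n,d'}\ge D$ whenever
$d'\ge d+Cd/\log^2d$, for a suitable constant $C$.

Given a large $d'$, take $d=d'-\lceil Cd'/\log^2d'\rceil$. Then $\log\Psi_{n,d'}-\log\Psi_{n,d}=O(d'/\log d')$, and
the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
For the upper bound take a matrix of order $N=r+1$ as in the definition of $\Delta$. Subtract from every column
except the first its mean. Suppose that level $a$ of mode $k$ occurs in $N_a$ rows. The Gram matrix of the columns of
mode $k$ is then $(N_a[a=b]-N_aN_b/N)_{a,b\in\an n}$, and its determinant is
$N_1\cdots N_m/N\le N^nm^{-m}$. Fischer's inequality gives $\Delta^2\le N^Nm^{-md}$. By Lemma \ref{upper},
$\bar\kappa\le\Psi_{n,d}\,e^{O(\log r)}$, uniformly in $m$.

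It remains to make Lemma \ref{fixed} uniform in $n$. We use an analog, for levels, of the supermultiplicativity
in \cite{AV}. If $n=\nu_1+\dots+\nu_b$ with positive integers $\nu_j$, then
\begin{equation}\label{super}
\kappa_{n,d+1}\ge\kappa_{\nu_1,d}\cdots\kappa_{\nu_b,d}.
\end{equation}
To see this, divide the unit vectors of each of the first $d$ modes into groups of sizes $\nu_j$, and let $R_j$ be
spanned by the $j$th groups. Relabel the levels of an extremal elementary tensor for $\kappa_{\nu_j,d}$ so that it vanishes at the cell $0$.
This gives a linear form $f_j$ on $R_j$ whose kernel is spanned by cells, and cells $g_j,h_j\in R_j$ with $f_j(g_j)=1$
and $|f_j(h_j)|=\kappa_{\nu_j,d}$. Take distinct unit vectors $u_1,\dots,u_{b-1}$ in the last mode. Define
\[
f|R_j=\gamma_jf_j,\qquad f(u_j)=-\gamma_{j+1},\qquad\text{where }\gamma_1=1,\quad \gamma_{j+1}=\gamma_jf_j(h_j).
\]
On the span of the $R_j$ and the $u_j$, a form that vanishes on all $\ker f_j$ and on the cells $u_j+h_j$ and $u_j+g_{j+1}$ is determined
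by its value at $g_1$. Since $f$ is such a form, its kernel is spanned by cells. Now (\ref{ratio}), applied to $g_1$ and $h_b$, gives (\ref{super}).

We have
\[
\log\Psi_{n,d}=\tfrac12nd\,(\log d-\psi(n)),\qquad \psi(n)=(1+1/n)\log(n+1)-\log n ,
\]
where $\psi(n)$ is positive and tends to $0$. Given $\varepsilon>0$, choose $\nu$ with $\psi(n)\le\varepsilon$ for all $n\ge\nu$. Lemma
\ref{fixed} covers the finitely many $n<2\nu$. Any larger $n$ is a sum of integers from $[\nu,2\nu)$. So for
$d\ge d_0(\varepsilon)$, Lemma \ref{fixed} and (\ref{super}) give
\[
\log\kappa_{n,d}\ge\tfrac12n(d-1)\bigl(\log(d-1)-2\varepsilon\bigr)\ge\log\Psi_{n,d}-2\varepsilon nd.\qedhere
\]
\end{proof}

\section{Remarks}

Theorems \ref{main} and \ref{sharp} answer the question in \cite{Fri} in the following sense. Among families of
conditions of the form (\ref{test}) there is, up to positive factors, a unique minimal sufficient one. For $d=2$ it
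consists of Brualdi's conditions. In every format the logarithm of its largest weight is within a constant factor of $\log\Phi$.
By (\ref{double}), tests with entries $0,\pm1$ never suffice when $d\ge3$. We have listed the tests explicitly only in the setting of
Corollary \ref{two}.

For $m\times m\times m$ tensors our bounds read $2^{m-1}\le\kappa\le\binom{2m-2}{m-1}$. We do not determine the exact
exponential rate in this case.

Inequality (\ref{lip}) gives a stopping rule for any method whose iterates are positive diagonally equivalent to $\cB$, such as
Sinkhorn's algorithm or the Newton method proposed in \cite{Fri}. Suppose the data are scalable, and all slice sum vectors of an
iterate are within $\varepsilon$ of their targets in the $\ell_1$ norm. Then every entry of the iterate is within $\Phi\varepsilon$ of its exact value,
however small the positive entries of $\cB$ and $\s_k$ may be.

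\end{document}
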